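# Ideal Spatial Adaptation in Statistical Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $Kf$ is observed in Gaussian white noise, where $K$ is a known linear operator that smooths by $\alpha>0$ derivatives, and that $f$ is to be estimated in mean integrated square away from the boundary of its domain. For direct data, wavelet thresholding comes within logarithmic factors of an oracle that fits a spline with ideally placed knots. We show that for $\alpha>0$ no shrinkage method in a fixed Riesz basis does so. In particular, the singular value, wavelet–vaguelette and vaguelette–wavelet methods all lose a power of the noise level.

We then determine which oracles can be matched by other means. Take any family of local approximants that is closed under scaling and magnification. Its ideal risk at resolution $n$ is either attained within a factor $O(\log n)$, uniformly over $L_2$, or cannot be attained within any finite factor. A criterion involving neither $K$ nor $\alpha$ decides between the two cases. The oracle for free-knot splines of degree $m$ with $\nu-1$ continuous derivatives can be matched if and only if $2\nu>m$. In the other cases we find, up to logarithms, the exact power of the ideal risk that is attainable on the unit ball. In every dimension $d\ge2$, the oracle for continuous finite elements on shape-regular meshes with free nodes can be matched if and only if the elements are linear.

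*Some key words:* Finite elements; Free-knot splines; Ideal risk; Oracle inequality; Recursive partitioning; Super-resolution; Vaguelettes.

## 1 Introduction

In numerical differentiation, deconvolution and tomography, the function of interest is smoothed before it is measured. The standard model is

$$y=Kf+\varepsilon\xi, \tag{1}$$

where $\xi$ is Gaussian white noise, $\varepsilon$ is known, and $K$ is a known linear operator that smooths by $\alpha$ derivatives. When $f$ varies quickly in some places and slowly in others, the resolution of an estimator should vary with it.

For direct data, Donoho & Johnstone (1994) made this aim precise under the name *ideal spatial adaptation*. An oracle who knows $f$ chooses the knots of a spline or piecewise polynomial, and an estimator is asked to do nearly as well for every $f$. They showed that wavelet thresholding succeeds up to logarithmic factors.

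For model (1), Donoho (1995) introduced the wavelet–vaguelette decomposition. Abramovich & Silverman (1998) proposed the vaguelette–wavelet decomposition, proved that both methods are near-minimax over a range of Besov balls once the universal threshold is multiplied by $\sqrt{1+2\alpha}$, and asked which should be preferred. Later work removed logarithmic factors or widened the class of operators (Johnstone, 1999; Cai, 2002; Cohen, Hoffmann & Reiss, 2004; Johnstone & Paul, 2014; del Álamo & Munk, 2020). The benchmark in these papers is a minimax risk over a smoothness ball, or an oracle that selects coefficients in a basis.

We return to the original benchmark. One coefficient at scale $h$ now costs a variance of order $\varepsilon^2h^{-2\alpha}$, so the ideal risk of a spline $g$ with free knots $t_i$ takes the form

$$\inf_g\Big\{\|f-g\|^2+\varepsilon^2\sum_i(t_{i+1}-t_i)^{-2\alpha}\Big\}.$$

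Our results hold for every operator of finite smoothing order $\alpha>0$, as defined in Section 2.1, with the loss measured on an interior cube.

First, shrinkage in a basis misses this benchmark by a power of $\varepsilon$, whatever the basis and however the thresholds are chosen (Theorem 1). Suppose, for example, that a derivative is to be estimated and is a broken line. The oracle has risk of order $\varepsilon^2$, while shrinkage cannot guarantee better than $\varepsilon^{6/5}$.

Second, we give a necessary and sufficient condition for an oracle built from local approximants to be matched, and an estimator that matches it whenever this is possible (Theorem 2). The condition is that differences of approximants which tend weakly to zero also tend to zero in norm on the interior cube. No linearity, convexity or finite dimensionality is assumed.

Third, we decide the condition for the classical oracles (Theorems 3 and 4). Broken lines and cubic splines can be matched, as can linear finite elements on unknown shape-regular meshes in any dimension. Step functions and continuous piecewise quadratics cannot. For every spline family that cannot be matched we determine the exponent of the loss.

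The closest earlier results concern change points. Neumann (1997) and Goldenshluger, Tsybakov & Zeevi (2006) found optimal rates for locating one jump from indirect data. Boysen, Bruns & Munk (2009) treated step functions, and Frick, Hohage & Munk (2014) treated piecewise parametric functions, including free-knot splines. The exponent $1/2$ for steps, the transition at $\alpha=1/2$, and parametric rates at a fixed spline all occur in this literature. Those results are asymptotic, with a fixed number of singularities. Our oracle inequalities hold at each noise level for all square-integrable functions, with any number of knots on any mixture of scales down to the chosen resolution. The role of separation between knots has an analogue in super-resolution (Candès & Fernandez-Granda, 2014). For finitely many convex classes, Juditsky & Nemirovski (2021) showed that pairwise comparisons govern adaptation.

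Section 2 describes the methods and the oracles, and Section 3 derives two basic bounds. Section 4 treats shrinkage. The main theorems are stated and proved in Section 5, and Section 6 concludes.

## 2 Different approaches to spatial adaptation

### 2.1 Notation and assumptions

Let $Q=[0,1]^d$ and $D=[-1,2]^d$, and write $\|\cdot\|_A$ for the norm of $L_2(A)$. The unknown $f$ lies in $L_2(D)$ and the risk is $E\|\hat f-f\|_Q^2$. This convention removes boundary effects, and nothing is omitted if $f$ is known to vanish outside $Q$.

The operator $K$ maps $L_2(D)$ into a separable Hilbert space. Model (1) means that for each $v$ in that space we observe $y(v)=\langle Kf,v\rangle+\varepsilon\xi(v)$, where $\xi$ is isonormal. Let $\mathcal D$ be the set of smooth functions with compact support in the interior of $D$, and let $H^a$ be the Sobolev space on $\mathbb R^d$. We assume throughout that, for some $\alpha>0$ and $B<\infty$,

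$$|\langle f,\phi\rangle|\le B\|Kf\|\,\|\phi\|_{H^\alpha},\qquad \|Kf\|\le B\|f\|_{H^{-\alpha}}\qquad(f\in L_2(D),\ \phi\in\mathcal D), \tag{2}$$

where $f$ is extended by zero. Upper bounds on risks use only the first inequality. The second implies that $K$ is compact.

Examples are $\alpha$-fold integration, convolution with a kernel whose Fourier transform has modulus comparable to $(1+|\omega|)^{-\alpha}$, and the Radon transform, for which $\alpha=(d-1)/2$ (Natterer, 1986, Section II.5).

By (2) and the Riesz representation theorem, there is a linear map $V$ on $\mathcal D$ with $K^*V\phi=\phi$ and $\|V\phi\|\le B\|\phi\|_{H^\alpha}$. Thus $V\phi$ is a vaguelette, and $Y(\phi)=y(V\phi)$ is unbiased for $\langle f,\phi\rangle$.

The resolution $n\ge2$ is always a power of two. Positive constants $c,C$ depend only on $d,\alpha,B$ and the family of approximants, unless otherwise stated. A tilde denotes the Fourier transform.

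Two facts will be used repeatedly. The first is the two-point bound (Tsybakov, 2009, Chapter 2): every estimator satisfies

$$\max_{i=0,1}E_{f_i}\|\hat f-f_i\|_Q^2\ge c\|f_0-f_1\|_Q^2\qquad\text{if }\|K(f_0-f_1)\|\le\varepsilon. \tag{3}$$

For the second, let $d=1$. Suppose that $\psi$ has unit norm, is supported on an interval of length $h\le1$, and has vanishing moments of all orders below $k$. Then

$$\|K\psi\|^2\le Ch^{\min(2\alpha,\,2k+1)}, \tag{4}$$

with an extra factor $\log(2/h)$ if $2\alpha=2k+1$. To see this, bound the $H^{-\alpha}$ norm by using $|\tilde\psi(\omega)|\le h^{1/2}|h\omega|^k$ for $|\omega|\le1/h$ and Plancherel's identity for $|\omega|>1/h$.

### 2.2 Shrinkage in a basis

In discussing shrinkage we allow the estimator to know that $f$ vanishes outside $Q$. Let $(\chi_i)$ satisfy

$$A_1\|g\|_Q^2\le\sum_i\langle g,\chi_i\rangle^2\le A_2\|g\|_Q^2\qquad(g\in L_2(Q)),$$

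and let $X_i=y(v_i)$ be unbiased for $\langle f,\chi_i\rangle$ for all $f\in L_2(Q)$. We call $\hat f$ a *shrinkage estimator* if

$$\langle\hat f,\chi_i\rangle=c_iX_i,\qquad0\le c_i\le1.$$

The factors $c_i$ may depend on all the data, and even on $f$.

Singular value filters have this form, with $\chi_i$ the singular functions. So does the wavelet–vaguelette method, with $\chi_i$ the wavelets. For the vaguelette–wavelet method, $(\chi_i)$ is the dual of the Riesz basis formed by the normalized functions $K^{-1}\psi_{jk}$. Hard, soft and block thresholding are all included.

### 2.3 Spline and finite element oracles

Let $d=1$ and $0\le\nu\le m$. A *spline of type* $(m,\nu)$ is a piecewise polynomial of degree at most $m$ whose derivatives of order below $\nu$ are continuous. Thus $\nu=0$ allows jumps, and $\nu=m$ gives simple knots. Define

$$R_n^{m,\nu}(f)=\inf_g\Big\{\|f-g\|_D^2+\varepsilon^2\Big(1+\sum_{i<k}(t_{i+1}-t_i)^{-2\alpha}\Big)\Big\}. \tag{5}$$

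The infimum is over all such splines with any number of knots $t_1<\dots<t_k$ in $D$, subject to all gaps being at least $1/n$.

For $d\ge2$, consider locally finite face-to-face triangulations of $\mathbb R^d$ in which each simplex $T$ has diameter $h_T\ge1/n$ and contains a ball of radius $\vartheta h_T$. Here $\vartheta>0$ is fixed, and small enough to admit the standard triangulation of the cubic lattice. For $m\ge1$ define

$$R_n^{\triangle,m}(f)=\inf_g\Big\{\|f-g\|_D^2+\varepsilon^2\Big(1+\sum_{T\cap Q\ne\emptyset}h_T^{-2\alpha}\Big)\Big\}. \tag{6}$$

The infimum is over all these triangulations and all continuous $g$ that are polynomials of degree at most $m$ on each simplex.

For any benchmark $R$, the price of having no oracle is

$$\Lambda(R)=\inf_{\hat f}\ \sup_{f\in L_2(D)}\frac{E\|\hat f-f\|_Q^2}{R(f)}.$$

### 2.4 Local models

A dyadic cube is a set $I=a+\ell_IQ$, with $\ell_I=2^{-j}\le1$ and $a\in\ell_I\mathbb Z^d$. Its concentric triple is $I^*=a+\ell_ID$. The magnification

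$$Z_Ig(x)=\ell_I^{d/2}g(a+\ell_Ix)$$

is an isometry from $L_2(I^*)$ to $L_2(D)$. Put $\phi_I=Z_I^{-1}\phi$, and note that $\|\phi_I\|_{H^\alpha}\le\ell_I^{-\alpha}\|\phi\|_{H^\alpha}$.

A *local model* is a nonempty set $\mathcal M\subset L_2(D)$ that is closed under multiplication by positive scalars, and under $Z_J$ for every dyadic cube $J$ with $J^*\subset D$.

A *fit* $(P,u)$ at resolution $n$ consists of a partition $P$ of $Q$ into dyadic cubes of side at least $1/n$, together with a function $u_I\in Z_I^{-1}\mathcal M$ for each $I\in P$. The ideal risk of the model is

$$R_n^{\mathcal M}(f)=\inf_{(P,u)}\rho(P,u),\qquad\rho(P,u)=\sum_{I\in P}\big\{\|f-u_I\|_{I^*}^2+\varepsilon^2\ell_I^{-2\alpha}\big\}.$$

Each cube is charged the variance of one coefficient at its own scale, although $u_I$ may contain detail at arbitrarily fine scales.

The model corresponding to (5) is $\mathcal M_{m,\nu}$, the set of splines of type $(m,\nu)$ with at most one knot.

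To describe the model corresponding to (6) with $m=1$, call a finite face-to-face family of $d$-dimensional convex polyhedral cones covering $\mathbb R^d$ a *fan*. The model $\mathcal F$ consists of the restrictions to $D$ of continuous functions that are affine on each $a+S$. Here $a\in\mathbb R^d$ is arbitrary, and $S$ ranges over a fan whose cones are each generated by $d$ unit vectors with determinant at least $\vartheta'$ in modulus. We fix $\vartheta'>0$ so small that the simplices at any vertex of an admissible triangulation generate such a fan.

### 2.5 The partition estimator

Let $\Phi\subset\mathcal D$ be a countable set of *tests* with $\|\phi\|_{H^\alpha}\le1$, and put

$$N(w)=\sup_{\phi\in\Phi}|\langle w,\phi\rangle|.$$

Let $W$ be a number such that $E\sup_{\phi\in\Phi}|\xi(V\phi_I)|\le WB\ell_I^{-\alpha}$ for all dyadic $I\subset Q$. For finite $\Phi$ we may take $W=\sqrt{2\log(2|\Phi|)}$. The tests will be chosen in Section 5.4. Define

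$$\sigma_J=B\varepsilon\ell_J^{-\alpha},\qquad\lambda_J=\sigma_J\Big\{W+\sqrt{2(d+2\alpha)\log n}\Big\},$$

$$x_J(u)=\Big(\sup_{\phi\in\Phi}|Y(\phi_J)-\langle u,\phi_J\rangle|-\lambda_J\Big)_+.$$

For $d=1$ the square root in $\lambda_J$ is the inflated threshold of Abramovich & Silverman (1998). Here it is applied to residuals. The criterion is

$$\Gamma(P,u)=\sum_{I\in P}\Big\{\lambda_I^2+\sum_{J\subset I}x_J(u_I)^2\Big\},$$

where $J$ ranges over dyadic cubes of side at least $1/n$, including $I$ itself.

Let $(\hat P,\hat u)$ minimize $\Gamma$ to within $\varepsilon^2$. A measurable choice is obtained by searching a countable dense subset of $\mathcal M$. The *partition estimator* $\hat f$ equals $\hat u_I$ on each $I\in\hat P$.

Since $\Gamma$ is additive, its minimization requires one local fit for each dyadic cube, followed by one pass of tree pruning. This architecture is that of dyadic CART and wedgelets (Donoho, 1997, 1999). Multiscale residual criteria for inverse problems were studied by Frick, Marnitz & Munk (2012).

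## 3 Derivation of the basic risk bounds

Fix a nonrandom fit $(P,u)$, and let $P'$ be the common refinement of $P$ and $\hat P$. Each $J\in P'$ lies in some $I\in P$ and some $\hat I\in\hat P$, and equals one of them. Put

$$w_J=Z_J(u_I-\hat u_{\hat I})\in\mathcal M-\mathcal M.$$

The triangle inequality gives

$$\|\hat f-f\|_Q^2\le2\rho(P,u)+2\sum_{J\in P'}\|w_J\|_Q^2. \tag{7}$$

**Lemma 1.** *For every local model and every set of tests,*
$$E\sum_{J\in P'}N(w_J)^2\le C(W^2+\log n)\,\rho(P,u).$$

*Proof.* We have $N(w_J)\le2\lambda_J+x_J(u_I)+x_J(\hat u_{\hat I})$. Since $J$ belongs to $P$ or to $\hat P$,

$$\sum_{J\in P'}N(w_J)^2\le12\{\Gamma(P,u)+\Gamma(\hat P,\hat u)\}\le24\,\Gamma(P,u)+12\varepsilon^2.$$

Gaussian concentration gives $\Pr\{x_J(f)>t\sigma_J\}\le n^{-d-2\alpha}e^{-t^2/2}$ for $t\ge0$. The sum of $\sigma_J^2$ over all the cubes is at most $C\varepsilon^2n^{d+2\alpha}$. Hence $E\sum_Jx_J(f)^2\le C\varepsilon^2$.

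The tests have $L_2$ norm at most one, so $x_J(u_I)\le x_J(f)+\|f-u_I\|_{J^*}$. The triples at a given level overlap at most $3^d$ times, and therefore

$$\sum_{J\subset I}\|g\|_{J^*}^2\le C\log n\,\|g\|_{I^*}^2 \tag{8}$$

for any $g$. It follows that $E\Gamma(P,u)\le C(W^2+\log n)\rho(P,u)+C\varepsilon^2$. Finally, $\rho(P,u)\ge\varepsilon^2$. ∎

The next lemma converts an arbitrary mesh into a dyadic partition without moving its nodes.

**Lemma 2.** *Let $g$ be admitted in (5), or in (6) with $m=1$, and let $\mathcal M$ be $\mathcal M_{m,\nu}$ or $\mathcal F$ respectively. For a fixed power of two $C_1$, there is a fit at resolution $C_1n$ in which $u_I=g$ on $I^*$, the triples $I^*$ have bounded overlap, and $\rho(P,u)$ is at most $C$ times the expression in braces in (5) or (6).*

*Proof.* Extend a spline to $\mathbb R$ by continuing its outer pieces. Call a dyadic cube $I\subset Q$ *good* if, on the concentric cube $5I$, the function $g$ agrees with a one-knot spline, or with a function of the form defining $\mathcal F$. Otherwise call it *bad*.

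For every bad cube $I$, the cube $5I$ meets a mesh element of diameter $h\le C\ell_I$. For splines, this holds because $5I$ contains two knots. For finite elements, let $T$ contain the centre $x$ of $I$. The hat function of some vertex of $T$ is at least $1/(d+1)$ at $x$. By shape regularity the simplices at that vertex have comparable diameters, so the hat function has Lipschitz constant at most $C/h_T$. The ball of radius $ch_T$ about $x$ therefore lies in the star of the vertex, where $g$ has the required form. Thus $h_T\le C\ell_I$ if $I$ is bad.

In particular all cubes of side less than $c/n$ are good. Let $P$ consist of the maximal good cubes. A mesh element of diameter $h$ is associated in the above way with boundedly many bad cubes at each level, and only at levels with $\ell\ge h/C$. Every member of $P$ other than $Q$ has a bad parent. Summing a geometric series gives

$$\sum_{I\in P}\ell_I^{-2\alpha}\le1+C\sum h^{-2\alpha}.$$

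Suppose that $I,J\in P$ have intersecting triples and that $\ell_J\le\ell_I/16$. The parent $J'$ of $J$ then satisfies $5J'\subset5I$, so it is good, contrary to maximality. Intersecting triples thus have comparable sizes. Their overlap is bounded, and $\sum_I\|f-g\|_{I^*}^2\le C\|f-g\|_D^2$. ∎

## 4 The limits of shrinkage

Let $g\in L_2$ be supported in the interior of $Q$, and let $g_\tau$ be its translate by $\tau$ along the first axis. Choose $\tau_0>0$ so that these translates are supported in $Q$ for $0\le\tau\le\tau_0$. Suppose that, for some $\gamma>0$,

$$F(R)=\int_{|\omega_1|>R}|\tilde g(\omega)|^2d\omega\asymp R^{-2\gamma}\qquad(R\ge1). \tag{9}$$

For $d=1$, condition (9) holds with $\gamma=\nu+1/2$ if $g^{(\nu+1)}$ is a nonzero finite sum $\sum b_l\delta_{t_l}$ plus an $L_2$ function. Indeed, $R^{2\nu+1}F(R)$ then tends to a positive multiple of $\sum b_l^2$. An example is a B-spline of degree $\nu$, which has type $(m,\nu)$ for every $m\ge\nu$.

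A finite element hat function satisfies (9) with $\gamma=3/2$. This follows by applying the same calculation on lines parallel to the first axis and using dominated convergence.

**Theorem 1.** *Assume (2) and (9). For all sufficiently small $\varepsilon$, every shrinkage estimator satisfies*
$$\sup_{0\le\tau\le\tau_0}E_{g_\tau}\|\hat f-g_\tau\|_Q^2\ge c\,\frac{A_1}{A_2}\,\varepsilon^{2\gamma/(\gamma+\alpha)},$$
*where $c$ depends only on $g$, $\alpha$ and $B$.*

*Proof.* Write $\theta_i(f)=\langle f,\chi_i\rangle$ and $s_i=\varepsilon\|v_i\|$, so that $X_i\sim N(\theta_i,s_i^2)$. If $\theta_i\ge0$ and $X_i\le\theta_i-s_i$, then $\theta_i-c_iX_i\ge\min(\theta_i,s_i)$. This event has probability greater than $1/7$, and the case $\theta_i<0$ is symmetric. Hence

$$7A_2\,E\|\hat f-f\|_Q^2\ge T(f),\qquad T(f)=\sum_i\min\{\theta_i(f)^2,s_i^2\}.$$

The functional $T^{1/2}$ is even and subadditive. Fix an integer $r>\gamma+\alpha$ and put $\Delta_h=\sum_{l=0}^r(-1)^l\binom rlg_{lh}$. For $rh\le\tau_0$ we then have

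$$T(\Delta_h)\le4^r\sup_\tau T(g_\tau).$$

Now $|\tilde\Delta_h|=|2\sin(h\omega_1/2)|^r|\tilde g|$. Let $h_0\le\min(1,\tau_0/r)$. The average of $\|\Delta_h\|_Q^2$ over $0<h<h_0$ is at least $cF(1/h_0)$, so some such $h$ has $\|\Delta_h\|_Q^2\ge ch_0^{2\gamma}$. Summing (9) over dyadic ranges of $|\omega_1|$ gives

$$\|K\Delta_h\|^2\le C\int\min(1,|h_0\omega_1|)^{2r}(1+\omega_1^2)^{-\alpha}|\tilde g|^2\,d\omega\le Ch_0^{2\gamma+2\alpha}.$$

Choose $h_0$ to make the right side equal to $\varepsilon^2$. Then $|\theta_i(\Delta_h)|=|\langle K\Delta_h,v_i\rangle|\le s_i$ for every $i$. Consequently $T(\Delta_h)\ge A_1\|\Delta_h\|_Q^2\ge cA_1h_0^{2\gamma}$, which proves the theorem. ∎

For large $n$, the translates of a B-spline or hat function have ideal risk $O(\varepsilon^2)$ in (5) or (6). Shrinkage therefore loses a power of $\varepsilon$ for every $\alpha>0$.

## 5 Theoretical results

### 5.1 Which oracles can be matched

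Call a local model *stable* if every sequence $w_k\in\mathcal M-\mathcal M$ that tends weakly to zero in $L_2(D)$ satisfies $\|w_k\|_Q\to0$.

**Theorem 2.** *Assume (2), and let $\mathcal M$ be any local model in any dimension.*

*(a) If $\mathcal M$ is stable, there is a set of tests, depending only on $\mathcal M$ and $\alpha$, for which the partition estimator satisfies*
$$E\|\hat f-f\|_Q^2\le C\log n\ R_n^{\mathcal M}(f)$$
*for all $f\in L_2(D)$, all $\varepsilon>0$ and all $n$.*

*(b) If $\mathcal M$ is not stable, then $\Lambda(R_n^{\mathcal M})=\infty$ for all $\varepsilon>0$ and all $n$.*

Thus an oracle that can be matched within some finite factor for one operator satisfying (2) can be matched within $O(\log n)$ for all of them.

### 5.2 Splines with free knots

When $2\nu\le m$, define

$$\mu_k=4\nu+2k+1,\qquad\beta_k=\min(2\alpha,2k+1),\qquad\kappa=\min_{0\le k\le m-2\nu}\frac{\mu_k}{\mu_k+\beta_k}.$$

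**Theorem 3.** *Assume (2) with $d=1$, and let $0\le\nu\le m$.*

*(a) If $2\nu>m$, then $\Lambda(R_n^{m,\nu})\le C\log n$ for all $n$, and $\Lambda(R_n^{m,\nu})\ge c\log n$ for large $n$.*

*(b) If $2\nu\le m$, then $\Lambda(R_n^{m,\nu})=\infty$. For $\varepsilon\le1/2$ and $n\ge\varepsilon^{-2}$, a partition estimator satisfies*
$$E\|\hat f-f\|_Q^2\le C\log n\ \{R_n^{m,\nu}(f)\}^\kappa\qquad\text{whenever }\|f\|_D\le1.$$
*Conversely, every estimator has risk at least $c\{\varepsilon^2/\log(1/\varepsilon)\}^\kappa$ at some $f$ with $\|f\|_D\le1$ and $R_n^{m,\nu}(f)=\varepsilon^2$.*

*(c) Fix at least $m+\lceil\alpha\rceil+2$ knots in $Q$, with the ratios of adjacent gaps between $1/M$ and $M$. The minimax risk over splines of type $(m,\nu)$ with these known knots is at least $c_M\,\varepsilon^2\{1+\sum_i(t_{i+1}-t_i)^{-2\alpha}\}$.*

Part (c) shows that, on such meshes, the variance term in (5) has to be paid even by a statistician who is told the knots.

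### 5.3 Finite elements with free nodes

**Theorem 4.** *Assume (2) with $d\ge2$. For the shape-regular triangulations of Section 2.3, $\Lambda(R_n^{\triangle,1})\le C\log n$, whereas $\Lambda(R_n^{\triangle,m})=\infty$ for every $m\ge2$.*

### 5.4 Proofs

#### 5.4.1 Proof of Theorem 2

The main step is to turn the qualitative property of stability into an inequality that tolerates white noise. We combine a compactness argument of Ehrling type with the absorption device of interior elliptic estimates; compare Simon (1997).

**Lemma 3.** *If $\mathcal M$ is stable, there are $\varphi_i\in\mathcal D$ with $\sum_i\|\varphi_i\|_{H^\alpha}^2<\infty$ such that*
$$\|w\|_Q^2\le\sum_i\langle w,\varphi_i\rangle^2\qquad(w\in\mathcal M-\mathcal M).$$

*Proof.* Put $\eta=2^{-d-2\alpha-1}$, and let $(e_i)\subset\mathcal D$ be dense in $L_2(D)$. We claim that for some integer $M$,

$$\|w\|_Q^2\le3^{-d}\eta\|w\|_D^2+M\sum_{i\le M}\langle w,e_i\rangle^2\qquad(w\in\mathcal M-\mathcal M). \tag{10}$$

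Otherwise there are counterexamples $w_M$, which we may scale so that $\|w_M\|_Q=1$. They are bounded in $L_2(D)$, and $\langle w_M,e_i\rangle\to0$ for each $i$. They therefore tend weakly to zero, contradicting stability.

Let $Q_j=[-1+2^{-j},2-2^{-j}]^d$, so that $Q_0=Q$. Let $\mathcal J_j$ be its partition into dyadic cubes of side $2^{-j-1}$. Their triples lie in $Q_{j+1}$ and overlap at most $3^d$ times. Apply (10) to each $Z_Jw$ and add:

$$\|w\|_{Q_j}^2\le\eta\|w\|_{Q_{j+1}}^2+M\sum_{J\in\mathcal J_j}\sum_{i\le M}\langle w,(e_i)_J\rangle^2.$$

Iterate from $j=0$, noting that $\eta^j\|w\|_D^2\to0$. This gives the inequality of the lemma, with the functions $(M\eta^j)^{1/2}(e_i)_J$ as the $\varphi_i$. Their squared $H^\alpha$ norms sum to at most $C\sum_j\eta^j2^{j(d+2\alpha)}<\infty$. ∎

For part (a), put $L^2=\sum_i\|\varphi_i\|_{H^\alpha}^2$. Let $\Phi$ consist of the finite sums $L^{-1}\sum b_i\varphi_i$ with rational $b_i$ and $\sum b_i^2\le1$. These have $H^\alpha$ norm at most one. Moreover,

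$$E\sup_{\phi\in\Phi}\xi(V\phi_I)^2=L^{-2}\sum_i\|V(\varphi_i)_I\|^2\le B^2\ell_I^{-2\alpha},$$

so we may take $W=1$. Lemma 3 says that $\|w\|_Q\le LN(w)$ on $\mathcal M-\mathcal M$. Insert this in (7), apply Lemma 1, and take the infimum over fits.

For part (b), there are $u_k,v_k\in\mathcal M$ such that $w_k=u_k-v_k$ tends weakly to zero while $\|w_k\|_Q$ stays bounded away from zero. Compactness gives $\|Kw_k\|\to0$. Choose $a_k\to\infty$ with $a_k\|Kw_k\|\le\varepsilon$. The partition $\{Q\}$ shows that $a_ku_k$ and $a_kv_k$ both have ideal risk $\varepsilon^2$. By (3), any estimator has risk at least $ca_k^2\|w_k\|_Q^2$ at one of them, and this tends to infinity. ∎

We record a sufficient condition for stability. Suppose that every sequence in $\mathcal M-\mathcal M$ that is bounded in $L_2(D)$ is uniformly bounded on $Q$. Suppose also that on each coordinate line the differences are piecewise polynomials, with bounded degree and a bounded number of pieces. Such a sequence is then bounded in $BV(Q)\cap L_\infty(Q)$, and hence precompact in $L_2(Q)$. If it tends weakly to zero it must do so in $L_2(Q)$ norm, so $\mathcal M$ is stable.

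#### 5.4.2 Proof of Theorem 3(a) and (c)

Let $u,v\in\mathcal M_{m,\nu}$ have knots $t_1\le t_2$ in some order, a missing knot being placed at $-1$. Then $w=u-v$ equals polynomials $p_0,p_1,p_2$ on three successive intervals. Call an interval *long* if its length is at least $1/16$.

Every one of these intervals that meets $Q$ is long, except in the following *short case*: $G=[t_1,t_2]$ meets $Q$ and has length $\delta<1/16$. In that case both outer intervals are long, and we may suppose that $\delta>0$.

Suppose that $\|w\|_D\le1$. The polynomial on a long interval then has bounded coefficients. In the short case, use the variable $z=(t-t_1)/\delta$. The derivatives of $p_1$ of order below $\nu$ agree with those of $p_0$ at $z=0$ and with those of $p_2$ at $z=1$, so they are bounded. If $2\nu>m$, these $2\nu$ values determine a polynomial of degree at most $m$. Hence $p_1$ is bounded on $G$.

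Thus $\sup_Q|w|\le C$, and $\mathcal M_{m,\nu}$ is stable. Theorem 2 and Lemma 2 give the upper bound in (a).

For the lower bounds, put $r=m+\lceil\alpha\rceil+1$. Any block of $r$ consecutive gaps supports $\lceil\alpha\rceil+1$ linearly independent B-splines of degree $m$. Some combination $\psi$ of them has unit norm and $\lceil\alpha\rceil$ vanishing moments. If the block has length $h$, then (4) gives $\|K\psi\|\le Ch^\alpha$.

For (c), divide the gaps into consecutive blocks $b$, leaving fewer than $r$ gaps over. Assouad's lemma (Tsybakov, 2009, Chapter 2), applied to the functions $\sum_b\pm\varepsilon h_b^{-\alpha}\psi_b$, gives the lower bound $c\varepsilon^2\sum_bh_b^{-2\alpha}$. The condition on adjacent gaps, together with $h_b\le1$, converts this into the stated bound.

For the lower bound in (a) we use the argument of Brown & Low (1996). Take one block in $Q$ with gaps $1/n$. Let $f_1=a\psi$, where $a^2=c\varepsilon^2n^{2\alpha}\log n$ and $c$ is so small that $\|Kf_1\|^2\le\alpha\varepsilon^2\log n$. The ideal risks at $0$ and at $f_1$ are $\varepsilon^2$ and $O(\varepsilon^2n^{2\alpha})$.

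Suppose that an estimator has risk at most $\varepsilon^2\log n$ at $0$, since otherwise there is nothing to prove. The likelihood ratio has second moment at most $n^\alpha$ under $f=0$. By the Cauchy–Schwarz inequality, for large $n$,

$$|E_{f_1}\langle\hat f,\psi\rangle|^2\le n^\alpha\varepsilon^2\log n\le a^2/4.$$

The risk at $f_1$ is therefore at least $a^2/4$, which is at least $c\log n$ times the ideal risk. ∎

#### 5.4.3 Proof of Theorem 3(b)

Let $b(z)=z^\nu(1-z)^\nu$, and let $\pi_k$ be the orthonormal polynomials for the weight $b$ on $[0,1]$.

For the lower bounds, take $k\le m-2\nu$ attaining the minimum that defines $\kappa$. For $0<\delta<1$, the polynomial

$$q(t)=\delta^{2\nu+k}\,b(t/\delta)\,\pi_k(t/\delta)$$

has degree at most $m$ and bounded coefficients. It vanishes to order at least $\nu$ at both $0$ and $\delta$. For a small constant $c$, the functions $u=cq1_{\{t>0\}}$ and $v=cq1_{\{t>\delta\}}$ therefore lie in $\mathcal M_{m,\nu}$ and have norm at most one. They and all their multiples have ideal risk $\varepsilon^2$.

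Their difference has $k$ vanishing moments. By (4),

$$\|u-v\|_Q^2\asymp\delta^{\mu_k},\qquad\|K(u-v)\|^2\le C\delta^{\mu_k+\beta_k}\log(2/\delta).$$

Applying (3) to suitable multiples and letting $\delta\to0$ gives $\Lambda=\infty$. Applying it to $u$ and $v$ themselves, with $\delta^{\mu_k+\beta_k}$ a small multiple of $\varepsilon^2/\log(1/\varepsilon)$, gives the lower bound on the unit ball.

For the upper bound, fix a smooth $\chi\ge0$ that is supported in $(-1,3)$ and equals one on $[0,2]$. Let $\Phi$ consist of the functions

$$c\,r^{\alpha-1/2}x^i\chi(x),\qquad x=(t-a)/r,\qquad0\le i\le m,$$

where $r$ is a power of two in $[2^{-7}/n,2^{-4}]$, $a\in r\mathbb Z$ and $[a-r,a+3r]\subset D$. The constant is chosen to make the $H^\alpha$ norms at most one. There are $O(n)$ tests, so $W^2\le C\log n$.

**Lemma 4.** *Let $2\nu\le m$ and $u,v\in\mathcal M_{m,\nu}$. With $w=u-v$, $N=N(w)$ and $A=\|u\|_D$,*
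$$\|w\|_Q^2\le C\big(N^2+N^{2\kappa}A^{2-2\kappa}+A^2/n\big).$$

*Proof.* Use the notation of Section 5.4.2. A long interval contains $[a-r,a+3r]$ for $r=2^{-7}$ and some $a\in r\mathbb Z$. The corresponding $m+1$ tests determine the polynomial there, so its coefficients are $O(N)$. Only the integral over $G$ in the short case remains to be bounded.

In that case, $p_1$ differs from $p_0$ or $p_2$ by the difference of the two pieces of $u$. Both pieces of $u$ are long, so the coefficients of $p_1$ are $O(A')$, where $A'=A+N$. This proves the lemma if $\delta<1/n$.

Otherwise divide by $b$, writing in the variable $z$

$$p_1=p_*(z)+b(z)\sum_{k=0}^{m-2\nu}c_k\pi_k(z),$$

where $p_*$ has degree below $2\nu$, and is zero if $\nu=0$. The polynomial $p_*$ interpolates the derivatives of $p_0$ and $p_2$ of order below $\nu$ at the two ends. It is therefore $O(N)$ on $G$.

The coefficient of $z^i$ in $p_1$ is $O(A'\delta^i)$. Each $c_k$ is a fixed linear combination of the coefficients with $i\ge2\nu+k$. Hence

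$$\delta c_k^2\le CA'^2\delta^{\mu_k}. \tag{11}$$

Next write $w=w_0+1_G\,b\sum_kc_k\pi_k$, where $|w_0|\le CN$ on $D$. For a power of two $r\in[\delta,1/16]$, choose $a\in r\mathbb Z$ with $G\subset[a,a+2r]$, and put $\phi=\pi_k(z)\chi(x)$. By orthonormality, $\langle w-w_0,\phi\rangle=\delta c_k$.

As a polynomial in $x$, $\pi_k(z)$ has coefficients $O\{(r/\delta)^k\}$. Thus

$$|\langle w,\phi\rangle|\le CN(r/\delta)^kr^{1/2-\alpha},\qquad|\langle w_0,\phi\rangle|\le CN(r/\delta)^kr.$$

It follows that $\delta c_k^2\le CN^2\delta^{-2k-1}r^{2k+1-2\alpha}$. Taking the better of $r=1/16$ and $r\asymp\delta$ gives

$$\delta c_k^2\le CN^2\delta^{-\beta_k}. \tag{12}$$

Take the geometric mean of (12) and (11) with weights proportional to $\mu_k$ and $\beta_k$. The powers of $\delta$ cancel. Since $N\le A'$, we obtain $\delta c_k^2\le CN^{2\kappa}A'^{2-2\kappa}$. Finally, $\|w\|_G^2\le C(N^2+\delta\sum_kc_k^2)$. ∎

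Now let $\|f\|_D\le1$ and write $R=R_n^{m,\nu}(f)$, so that $1/n\le\varepsilon^2\le R\le2$. Choose $g$ attaining (5) to within a factor two; then $\|g\|_D\le3$. Run the estimator at resolution $C_1n$ and compare it with the fit given by Lemma 2. By (8) and bounded overlap,

$$\sum_{J\in P'}\|g\|_{J^*}^2\le C\log n.$$

Apply Lemma 4 to each $w_J$, with $A=\|g\|_{J^*}$. The inequalities of Hölder and Jensen, together with Lemma 1, give

$$E\sum_{J\in P'}\|w_J\|_Q^2\le C\log n\,(R+R^\kappa+1/n)\le C\log n\,R^\kappa.$$

Inequality (7) completes the proof. ∎

#### 5.4.4 Proof of Theorem 4

Let $m\ge2$ and put $q=x_1(x_1-\delta)$. The functions $q1_{\{x_1>0\}}$ and $q1_{\{x_1>\delta\}}$ are continuous finite element functions on two translates of the standard lattice triangulation. All their multiples therefore have ideal risk $O(\varepsilon^2)$. As $\delta\to0$, their difference, normalized in $L_2(D)$, tends weakly to zero and has constant norm on $Q$. The proof of Theorem 2(b) now gives $\Lambda=\infty$.

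For $m=1$, Theorem 2 and Lemma 2 reduce the assertion to the stability of $\mathcal F$. The difficulty is that two superimposed meshes can have arbitrarily thin common cells. We show that the other cells control them.

Call a sequence of continuous functions $u_k$ on $\mathbb R^d$ *tame at* $x_0$ if there are

- a fixed fan $\Sigma$,
- points $a_k\to x_0$, and
- continuous maps $G_k$, linear on each cone of $\Sigma$ and converging to the identity,

such that $u_k$ equals an affine function $p_{k,S}$ on $a_k+G_k(S)$ for each $S\in\Sigma$. For large $k$, the map $G_k$ is a bi-Lipschitz homeomorphism with constants close to one. We discard the other $k$.

**Lemma 5.** *Let $u_k$ and $v_k$ be tame at the same point, with data $(\Sigma,a_k,G_k,p_{k,S})$ and $(\Sigma',b_k,G_k',q_{k,S'})$. Suppose that $p_{k,S}-q_{k,S'}$ has bounded coefficients whenever the interiors of $S$ and $S'$ meet. Then $u_k-v_k$ is uniformly bounded on bounded sets.*

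*Proof.* We use induction on $d$, the case $d=0$ being trivial. The functions

$$U_k(x)=u_k(a_k+x)-u_k(a_k),\qquad U_k'(x)=v_k(b_k+x)-v_k(b_k)$$

are positively homogeneous. We first prove that

$$|U_k(x)-U_k'(x)|\le C|x|. \tag{13}$$

Fix a unit vector $e$. The orthogonal projections $\bar S$ onto $e^\perp$ of the cones $S\in\Sigma$ containing $e$ form a fan in $e^\perp$. Put $e_k=G_k(e)$, let $\Pi_k$ be the projection onto $e^\perp$ along $e_k$, and let $G_{k,S}$ be the linear map that agrees with $G_k$ on $S$.

In a fixed neighbourhood of $e$, for large $k$, the restriction of $U_k$ to the hyperplane $e+e^\perp$ equals $\nabla p_{k,S}\cdot x$ on the cell

$$e_k/\langle e_k,e\rangle+\Pi_kG_{k,S}(\bar S).$$

The maps $\Pi_kG_{k,S}$ on the cones $\bar S$ join continuously, since together they form $\Pi_k$ composed with the directional derivative of $G_k$ at $e$. They converge to the identity. So this restriction agrees near $e$ with a sequence that is tame at $e$ in dimension $d-1$. The same is true for $U_k'$.

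If the interiors of $\bar S$ and $\bar S'$ meet, then so do those of $S$ and $S'$. The induction hypothesis therefore bounds $U_k-U_k'$ near $e$ in the hyperplane. Homogeneity and compactness of the sphere give (13).

Now write

$$u_k(x)-v_k(x)=\big\{u_k(a_k)-v_k(b_k)+U_k(x-a_k)-U_k(x-b_k)\big\}+(U_k-U_k')(x-b_k).$$

The last term is controlled by (13). Integrating along the segment from $x-b_k$ to $x-a_k$ shows that the term in braces is a convex combination of the numbers

$$u_k(a_k)-v_k(b_k)+\nabla p_{k,S}\cdot(b_k-a_k)=p_{k,S}(b_k)-v_k(b_k),\qquad S\in\Sigma.$$

The interior of each $S$ meets that of some $S'$, and $v_k(b_k)=q_{k,S'}(b_k)$ for every $S'$. These numbers are therefore bounded. ∎

Next let $u_k\in\mathcal F$ have vertices $a_k$, which may be unbounded, and let $x_0\in Q$. We show that a subsequence agrees on a fixed ball about $x_0$ with a sequence that is tame at $x_0$.

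The determinant condition bounds the number of cones. We may thus assume that all the fans have the same combinatorial type, and that their unit generators converge, say $e_{k,i}\to e_i$. The piecewise linear homeomorphisms between these fans are uniformly bi-Lipschitz. Hence the $e_i$ generate a fan of the same type.

Along a further subsequence,

$$x_0-a_k=\sum_{i\in\sigma}\tau_{k,i}e_{k,i},$$

where $\sigma$ indexes a fixed cone and each $\tau_{k,i}\ge0$ converges in $[0,\infty]$. Let $\sigma_0$ be the set of indices with nonzero limit. Then

$$a_k'=a_k+\sum_{i\in\sigma_0}\tau_{k,i}e_{k,i}\to x_0.$$

For each cone with index set $\sigma'\supset\sigma_0$, form the tangent cone

$$\Big\{\sum_{i\in\sigma'}z_ie_{k,i}:\ z_i\ge0\text{ for }i\notin\sigma_0\Big\}.$$

These tangent cones form a fan. The $\tau_{k,i}$ with $i\in\sigma_0$ are eventually bounded below. So, within a ball of fixed radius about $a_k'$, the translate by $a_k'$ of each tangent cone lies in the corresponding original cell, where $u_k$ is affine. The piecewise linear maps $e_i\mapsto e_{k,i}$ now provide the $G_k$ required for tameness.

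Finally, let $w_k=u_k-v_k\in\mathcal F-\mathcal F$ be bounded in $L_2(D)$. Suppose that, along a subsequence, $|w_k(x_k)|\to\infty$ with $x_k\to x_0\in Q$. Pass to a further subsequence along which both $u_k$ and $v_k$ agree with tame sequences on a ball about $x_0$ contained in $D$.

If the interiors of two limiting cones meet, then for large $k$ the corresponding cells contain a fixed smaller ball inside this ball. The $L_2$ bound then bounds the coefficients of $p_{k,S}-q_{k,S'}$. Lemma 5 gives a contradiction.

Hence $w_k$ is uniformly bounded on $Q$. Each line meets boundedly many cells, each in an interval, so the condition at the end of Section 5.4.1 shows that $\mathcal F$ is stable. ∎

### 5.5 Comparison between the approaches

Table 1 evaluates Theorems 1 and 3 for the estimation of a derivative, the test problem of Abramovich & Silverman (1998). Its first row applies to step functions such as the 'blocks' signal.

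For general $\alpha$, the partition estimator has a strictly better exponent than shrinkage whenever $\nu\ge1$. When $\nu=0$ we have $\kappa=\max\{1/2,1/(1+2\alpha)\}$, and the exponent is strictly better for $\alpha>1/2$.

These gains do not require giving up the guarantees of wavelet methods, and they are not confined to exact splines.

**Corollary.** *Assume (2) with $d=1$. Let $m\ge1$, $\varepsilon\le1/2$ and $\varepsilon^{-2}\le n<2\varepsilon^{-2}$. A single partition estimator has both of the following properties.*

*(a) Let $f$ be the restriction to $D$ of a function in $L_2(\mathbb R)$ with coefficients $\theta_{jk}$, $j\ge0$, in the compactly supported spline wavelet basis of degree $m$ (Chui, 1992). Then*
$$E\|\hat f-f\|_Q^2\le C\log n\Big\{\varepsilon^2+\sum_{2^j<n}\sum_k\min(\theta_{jk}^2,\varepsilon^22^{2\alpha j})+\sum_{2^j\ge n}\sum_k\theta_{jk}^2\Big\},$$
*where the sums are over wavelets whose supports meet $D$.*

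*(b) Let $f$ be continuous, and Hölder of order $0<s\le m+1$ on each of finitely many closed intervals partitioning $D$. Then, as $\varepsilon\to0$, the risk is $O\{\varepsilon^{4s/(2s+2\alpha+1)}\log(1/\varepsilon)\}$, with a constant depending on $f$.*

*Proof.* Use resolution $C_1n$ and the local model of all functions $p+q1_{\{t>t_0\}}$ with $t_0\in D$, where $p$ and $q$ have degree at most $m$, $q(t_0)=0$, and $q$ is monotone on $[t_0,2]$. This model contains $\mathcal M_{m,m}$.

In the short case of Section 5.4.2, $p_1-p_0$ is monotone on $G$, vanishes at $t_1$, and equals $p_2-p_0$ at $t_2$. It is therefore bounded on $G$. The model is stable, and Theorem 2 applies.

For (a), let $g$ retain the scaling functions meeting $D$, and those wavelets meeting $D$ for which $2^j<n$ and $|\theta_{jk}|>\varepsilon2^{\alpha j}$. This is a spline with simple knots. Each gap has an endpoint that is a knot of a retained function of some level $j$, and has length at least $2^{-j-1}$. The variance term in (5) is therefore at most $C\varepsilon^2$ times one plus the sum of $2^{2\alpha j}$ over retained wavelets. The Riesz property bounds $\|f-g\|_D^2$ by a multiple of the sum of the discarded $\theta_{jk}^2$. Now apply Lemma 2.

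For (b), take a uniform dyadic partition with side $\ell\asymp\varepsilon^{2/(2s+2\alpha+1)}$. For small $\varepsilon$, each triple contains at most one break point. Use the two one-sided Taylor polynomials at that point, or a single Taylor polynomial if there is none. The difference of the two is a fixed polynomial vanishing at the break, and so is monotone on a right neighbourhood of it. The fit is therefore admissible for small $\varepsilon$, and $\rho\le C(\ell^{2s}+\varepsilon^2\ell^{-2\alpha-1})$. ∎

The expression in braces in (a) is the one bounded in Section 5.4 of Abramovich & Silverman (1998). The estimator is thus near-minimax over those of their Besov balls that have smoothness less than $m$.

The rate in (b) is, up to the logarithm, the usual rate for a function with no singularities at all. By contrast, suppose that $f$ is supported inside $Q$, has a corner, and has $s\ge2$. Theorem 1 shows that shrinkage cannot improve on $\varepsilon^{6/(3+2\alpha)}$ uniformly over its translates, however smooth the pieces are.

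## 6 Conclusions

For direct data, one thresholding rule gives both near-minimaxity over Besov balls and the performance of ideally placed knots. For operators satisfying (2), these two aims separate. Both wavelet decompositions achieve the first, but no shrinkage in a fixed Riesz basis achieves the second. Measured against the spline oracle, the question of which decomposition to prefer has the answer that both can be improved by a power of the noise level.

The improvement comes from extrapolation across scales. The coarse coefficients near a corner determine the fine ones, which are individually lost in the noise. Stability is exactly the condition under which this extrapolation is uniformly reliable. The dependence on $K$ enters the construction only through the vaguelettes and the inflated threshold.

We have not optimized constants or studied numerical performance, and the local fits are in general nonconvex problems. Estimation up to the boundary, anisotropic meshes, and operators of infinite smoothing order remain to be treated.

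## References

[1] Abramovich, F. & Silverman, B.W. (1998). Wavelet decomposition approaches to statistical inverse problems. *Biometrika* **85**, 115–129.

[2] Boysen, L., Bruns, S. & Munk, A. (2009). Jump estimation in inverse regression. *Electron. J. Statist.* **3**, 1322–1359.

[3] Brown, L.D. & Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

[4] Cai, T.T. (2002). On adaptive wavelet estimation of a derivative and other related linear inverse problems. *J. Statist. Plann. Inference* **108**, 329–349.

[5] Candès, E.J. & Fernandez-Granda, C. (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* **67**, 906–956.

[6] Chui, C.K. (1992). *An Introduction to Wavelets.* San Diego: Academic Press.

[7] Cohen, A., Hoffmann, M. & Reiss, M. (2004). Adaptive wavelet Galerkin methods for linear inverse problems. *SIAM J. Numer. Anal.* **42**, 1479–1501.

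[8] del Álamo, M. & Munk, A. (2020). Total variation multiscale estimators for linear inverse problems. *Inf. Inference* **9**, 961–986.

[9] Donoho, D.L. (1995). Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Appl. Comput. Harmon. Anal.* **2**, 101–126.

[10] Donoho, D.L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* **25**, 1870–1911.

[11] Donoho, D.L. (1999). Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* **27**, 859–897.

[12] Donoho, D.L. & Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

[13] Frick, K., Marnitz, P. & Munk, A. (2012). Shape-constrained regularization by statistical multiresolution for inverse problems: asymptotic analysis. *Inverse Problems* **28**, 065006.

[14] Frick, S., Hohage, T. & Munk, A. (2014). Asymptotic laws for change point estimation in inverse regression. *Statist. Sinica* **24**, 555–575.

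[15] Goldenshluger, A., Tsybakov, A. & Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34**, 350–372.

[16] Johnstone, I.M. (1999). Wavelet shrinkage for correlated data and inverse problems: adaptivity results. *Statist. Sinica* **9**, 51–83.

[17] Johnstone, I.M. & Paul, D. (2014). Adaptation in some linear inverse problems. *Stat* **3**, 187–199. arXiv:1310.7149.

[18] Juditsky, A. & Nemirovski, A. (2021). Aggregating estimates by convex optimization. arXiv:2107.07836.

[19] Natterer, F. (1986). *The Mathematics of Computerized Tomography.* Stuttgart: Teubner.

[20] Neumann, M.H. (1997). Optimal change-point estimation in inverse problems. *Scand. J. Statist.* **24**, 503–521.

[21] Simon, L. (1997). Schauder estimates by scaling. *Calc. Var. Partial Differential Equations* **5**, 391–407.

[22] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* New York: Springer.

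**Table 1:** Exponents $e$ in the maximum risk $\varepsilon^{2e}$, ignoring logarithms, for $\alpha=1$. The maximum is over functions of norm at most one whose ideal risk (5) is at most a fixed large multiple of $\varepsilon^2$. The oracle has $e=1$, and no estimator improves on the last column.

| Family | $m$ | $\nu$ | Any shrinkage estimator, at most | Partition estimator |
|---|---|---|---|---|
| Step functions | 0 | 0 | 1/3 | 1/2 |
| Broken lines | 1 | 1 | 3/5 | 1 |
| Continuous piecewise quadratics | 2 | 1 | 3/5 | 5/6 |
| Quadratic splines | 2 | 2 | 5/7 | 1 |
| Continuous piecewise cubics | 3 | 1 | 3/5 | 7/9 |
| $C^1$ piecewise cubics | 3 | 2 | 5/7 | 1 |
| Cubic splines | 3 | 3 | 7/9 | 1 |
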